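# Good Arm Identification for Queueing Bandits: Exactly Optimal Queue Regret in the Early and Late Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

In a queueing bandit, a scheduler learns the rates of $K$ servers while unserved jobs accumulate. Its expected excess backlog $\Psi(t)$ first grows and then decays. Krishnasamy et al. (2016) bounded both stages up to polylogarithmic factors. They asked whether one algorithm can be optimal in both stages and in the time of switching between them, and suggested Thompson sampling as a candidate. We answer this question with exact constants, by treating a server that is faster than the arrivals as a *good arm*. We first show that Thompson sampling fails by a polynomial factor, as does every bandit algorithm attaining the Lai–Robbins constant $c_\mu$. We then pair a regret-optimal sampler with an anytime-valid test for bad servers. For arrival rate $\lambda$ and spare capacity $\varepsilon$, the resulting policy has $\Psi(t)\sim c_\mu\log t$ for $1\ll t\ll\varepsilon^{-2}$. If no server has rate exactly $\lambda$, it also has $\limsup_t t\Psi(t)=\lambda c_\mu/\varepsilon$. Both constants and the transition profile are optimal. For policies that ignore the arrivals and still decay at rate $1/t$, the optimal constants are exactly twice as large.

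## 1 Introduction

Multi-armed bandits are a standard model for learning which of several resources works best. When the resources are servers, such as wireless channels or workers, a poor choice has a lasting effect, because an unserved job stays in the queue. The *queueing bandit* of Krishnasamy et al. (2016, 2021) measures this effect by the *queue regret* $\Psi(t)$. This is the expected difference between the learner's backlog and that of an oracle that always uses the fastest server.

Queue regret has two stages. In the *early stage* the queue does not empty, and lost services add up as ordinary regret does. In the *late stage* the queue empties regularly, and old mistakes are erased. Krishnasamy et al. left gaps in both stages and in the time at which one gives way to the other. They posed the problem of finding a single algorithm that is optimal in all three respects.

We approach this problem through *good arm identification* (GAI), the task of finding arms with means above a threshold (Kano et al., 2019). Cho et al. (2025) solve GAI by letting a reward-maximizing algorithm choose the arms while an $e$-process compares each arm with the threshold. A queue has a natural threshold, its arrival rate, since a server drains the backlog exactly when it is faster than the arrivals.

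Both halves of this pairing matter here. A regret-optimal algorithm occasionally commits to the wrong arm for a very long time. These episodes are rare enough to be harmless for ordinary regret. If the wrong arm is slower than the arrivals, however, they can dominate the queue regret. An anytime-valid test ends such episodes quickly and adds almost no exploration on typical runs.

**Contributions.** We first prove that Thompson sampling and KL-UCB are polynomially suboptimal in the late stage (Theorem 1). We then determine the optimal queue regret in both stages and across the transition (Theorem 2), and attain it with one algorithm (Theorem 3). The table summarizes the results for fixed service rates.

| | Known lower bound | Known upper bound | This work (matching) |
|---|---|---|---|
| Early stage | $\Omega(\log t/\log\log t)$ | $O(\log^3t)$ | $\kappa c_\mu\log t$ |
| Switching time | $\Omega(1/\varepsilon)$ | $\varepsilon^{-2-o(1)}$ | order $\varepsilon^{-2}$, with exact profile |
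| Late stage | $\Omega(\lambda/t)$ infinitely often | $O(\log^3t/(\varepsilon^2t))$ | $\kappa\lambda c_\mu/(\varepsilon t)$ |

Here $\kappa=2$ applies to policies that, like that of Krishnasamy et al., use service outcomes only and decay at rate $t^{-1+o(1)}$. The good arm test lowers this to $\kappa=1$, which no consistent policy can improve.

**Outline.** Section 2 discusses earlier work and Section 3 states the model. Section 4 explains why a test is needed and constructs one. Section 5 gives the algorithm and its guarantees, and Section 6 evaluates them on an example. Proofs are in Appendix B.

## 2 Related Work

Our results draw on three lines of work.

**Queueing Bandits.** The earlier bounds in the table are due to Krishnasamy et al. (2016, 2021). We use their coupling of the two queues and their idea of exploring at random times. Stahlbuhk et al. (2021) explore while the queue is empty, and obtain bounded cumulative queue regret in a model where this is free. We also aim exploration at an empty queue, but in the present model it is not free, because a job can arrive in the same slot. Freund et al. (2023) determine the worst-case peak of the time-averaged backlog up to a logarithmic factor. Their analysis also exploits the fact that a sufficiently fast server need not be the best one. To our knowledge, the three gaps in the table have remained open.

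**Good Arms and Anytime-Valid Tests.** Cho et al. (2025) combine regret minimization with the betting tests of Waudby-Smith and Ramdas (2024). Related combinations appear in global null testing (Sandoval et al., 2026) and change detection (Huang et al., 2026). In those works the sampler serves the test, whereas here the test protects the sampler. Cho et al. assume that a suboptimal arm is chosen with probability $O(1/t)$ in every round. Logarithmic regret controls this probability only on average over rounds, so we construct a sampler with per-round control. Our proofs do not rely on their theorems.

**Tails of Regret-Optimal Algorithms.** Fan and Glynn (2021) show that algorithms attaining the bound of Lai and Robbins (1985) have heavy-tailed regret; see also Panda and Agrawal (2026). The change of measure behind Theorem 1 is theirs. We derive its consequence for queues and find the exact price of avoiding it.

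## 3 Problem Formulation

There is one queue and there are $K\ge2$ servers. In slot $t$ the scheduler chooses a server $A_t$. An arrival $B_t\sim\mathrm{Bern}(\lambda)$ and a service outcome $X_t\sim\mathrm{Bern}(\mu_{A_t})$ are then drawn independently, and
$$Q_t=(Q_{t-1}+B_t-X_t)^+ .$$
The outcome $X_t$ is observed even when no job is present.

An *instance* consists of $\lambda\in(0,1)$ and a vector $\mu\in(0,1)^K$ with a unique largest entry. For the analysis we number the servers so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. The instance is *stable* if $\varepsilon=\mu_1-\lambda>0$, and *tie-free* if $\mu_k\ne\lambda$ for all $k$.

The oracle queue $Q^*_t$ always uses server 1. As in Krishnasamy et al. (2016), both queues start from its stationary law:
$$\mathbb P(Q_0\ge j)=q^j,\qquad q=\frac{\lambda(1-\mu_1)}{\mu_1(1-\lambda)} .$$
The queue regret is $\Psi(t)=\mathbb E[Q_t-Q_t^*]$.

A *policy* chooses $A_t$ from past arrivals, past service outcomes and its own randomness. It is not given $\lambda$, $\mu$ or $Q_0$, whose law depends on $\mu_1$. Let $N_k(t)$ be the number of uses of server $k$ by time $t$, and let $\hat\mu_k(t)$ be its empirical rate.

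**Definition 1 (Policy Classes).** A policy is *blind* if it does not use the arrivals. It is *consistent* if $\mathbb EN_k(t)\le t^{o(1)}$ for every suboptimal $k$ on every stable instance. It is *fast* if $\Psi(t)\le t^{-1+o(1)}$ on every stable instance.

Ordinary bandit algorithms are blind. The algorithm of Krishnasamy et al. is blind, consistent and fast.

Write $d(x,y)$ for the Bernoulli Kullback–Leibler divergence, and set
$$\Delta_k=\mu_1-\mu_k,\qquad d_k=d(\mu_k,\mu_1),\qquad c_\mu=\sum_{k\ne1}\frac{\Delta_k}{d_k},\qquad \ell_t=\log(t+2).$$

**Definition 2 (Transition Profile).** The oracle *idles* in slot $t$ if it has a successful service and no job to serve. We write $H_\lambda(t)$ for the probability that it does not idle in slots $1,\dots,t$.

Fix $\mu$, and let $t\to\infty$ with $\varepsilon^2t\to s\in[0,\infty]$. Lemma 2 shows that
$$H_\lambda(t)\to h(s)=\mathbb E\exp\Big(-2\sup_{0\le u\le s/v}(W_u+u)\Big),\qquad v=2\mu_1(1-\mu_1),\tag{1}$$
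where $W$ is a standard Brownian motion. The function $h$ decreases from $h(0)=1$ to $h(\infty)=0$ and is positive for finite $s$.

## 4 Anytime-Valid Tests for Bad Servers

We first show what goes wrong without a test, and then construct one.

### 4.1 Regret Minimization Alone Is Not Enough

Call a blind policy *regret-optimal* if $\limsup_t\mathbb EN_k(t)/\log t\le1/d_k$ for every $\mu$ and every suboptimal $k$. KL-UCB (Garivier and Cappé, 2011) and Thompson sampling with uniform priors (Kaufmann et al., 2012) have this property.

**Theorem 1 (Regret-Optimal Policies Are Not Fast).** *Suppose that $\mu_1>\lambda>\mu_2$, and that $\mu_2>\mu_3$ if $K>2$. Every regret-optimal blind policy satisfies*
$$\Psi(t)\ge t^{1-\rho-o(1)},\qquad \rho=\frac{\log(1-\mu_1)}{\log(1-\mu_2)} .$$

When $\rho<2$, this is polynomially larger than $1/t$. As $\mu_2$ approaches $\mu_1$, the decay exponent $\rho-1$ tends to zero. The cause is an event of probability about $t^{-\rho}$ on which the policy abandons the only good server and the backlog grows linearly.

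### 4.2 Labeling Servers with an e-Process

The variable $(1+X_t-B_t)/2$ lies in $[0,1]$, and its conditional mean exceeds $1/2$ exactly when $\mu_{A_t}>\lambda$. Deciding whether a server stabilizes the queue is therefore a GAI problem with a known threshold, even though $\lambda$ is unknown. We use the corresponding betting supermartingale, averaged over the size of the bet.

**Definition 3 (Bad Server Test).** Let
$$E_k(t)=\int_0^1\prod_{s\le t:\,A_s=k}\big(1+\theta(B_s-X_s)\big)\,d\theta .$$
Server $k$ is *labeled bad* in slot $t$ if $E_k(t-1)\ge\exp(\ell_t^{3/2})$. Labels are recomputed in every slot.

**Proposition 1 (Error Control and Power).** *The following hold under any policy.*

1. *If $\mu_k\ge\lambda$, the probability that $k$ is labeled bad in some slot $s\ge u$ is at most $\exp(-\ell_u^{3/2})$.*
2. *Suppose that $\mu_k\le\lambda-g$ with $g>0$. For every $j$, with probability $1-O(t^{-j})$, server $k$ is labeled bad in all slots $s\le t$ with $N_k(s-1)\ge\ell_t^2$. The implied constant depends only on $g$ and $j$.*

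## 5 Scheduling Rules for Queueing Bandits

We now describe the sampler, combine it with the test, and state matching bounds.

### 5.1 A Regret-Minimizing Sampling Scheme

The sampler has a parameter $\kappa\in\{1,2\}$ and keeps an *incumbent* server, which it uses by default. It changes the incumbent only when confidence intervals separate, as in the stopping rule of Kaufmann and Kalyanakrishnan (2013).

**Definition 4 (Certification).** Let
$$\mathcal C_k(t)=\big\{x\in[0,1]:N_k(t-1)\,d(\hat\mu_k(t-1),x)\le\kappa\ell_t+\sqrt{\ell_t}\big\},$$
with $\mathcal C_k(t)=[0,1]$ for an unused server. Server $a$ is *certified* in slot $t$ if $\mathcal C_a(t)$ lies strictly above all the other intervals.

Exploration is requested through random *tickets*, each good for one use of a named server. A ticket waits for a run of successful services. After such a run the queue is likely to be empty, which is when exploration is cheapest.

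**Definition 5 (Tickets).** Draw $V_0\sim\mathrm{Unif}[0,1]$ once, and let $m_u=\lceil\sqrt{\log\ell_u}+V_0\rceil$. For a ticket issued in slot $u$, divide the slots $u,u+1,\dots$ into blocks of length $m_u$. The ticket falls *due* after the first block in which every service succeeds, or after $\lceil\ell_u^2\rceil$ blocks if that is sooner.

### 5.2 One Algorithm for Both Stages

**Algorithm 1.** Fix $\kappa\in\{1,2\}$ and start with any incumbent. In each slot $t$:

1. If a server $a$ is certified, make it the incumbent. Set $r_a(t)=0$ and, for $k\ne a$,
$$r_k(t)=\frac1t\min\Big\{\ell_t^3,\ \frac{\kappa(1+\ell_t^{-1/10})}{d(\hat\mu_k(t-1),\hat\mu_a(t-1))}\Big\}.$$
If no server is certified, set $r_k(t)=\ell_t^3/t$ for all $k$.
2. For each $k$, draw an independent $V_{t,k}\sim\mathrm{Unif}[0,1]$. Issue a ticket for $k$ if $V_{t,k}\le r_k(t)$.
3. If any ticket is due, redeem the oldest due ticket by using its server.
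4. Otherwise, if $\kappa=1$ and the incumbent is labeled bad, use a server with the fewest samples.
5. Otherwise, use the incumbent.

The algorithm needs no horizon and no knowledge of the instance. Arrivals enter only through the test in line 4, so the version with $\kappa=2$ is blind.

### 5.3 Theoretical Guarantees

We state the lower bounds first. In both theorems $\mu$ is fixed.

**Theorem 2 (Lower Bounds).** *Statements (i) and (ii) hold with $\kappa=1$ for every consistent policy, and with $\kappa=2$ for every policy that is blind and fast.*

*(i) Early stage and transition:*
$$\liminf_{t\to\infty}\ \inf_{0<\lambda<\mu_1}\Big\{\frac{\Psi(t)}{\log t}-\kappa c_\mu H_\lambda(t)\Big\}\ge0 .$$

*(ii) Late stage: for every $\lambda<\mu_1$,*
$$\limsup_{t\to\infty}t\Psi(t)\ \ge\ \liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\Psi(t)\ \ge\ \frac{\kappa\lambda c_\mu}{\varepsilon}.$$

*In addition, every fast policy satisfies (i) with $\kappa=3/2$.*

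**Theorem 3 (Optimality of Algorithm 1).** *For $\kappa\in\{1,2\}$, Algorithm 1 is consistent and has the following properties.*

*(i) Early stage and transition:*
$$\lim_{t\to\infty}\ \sup_{0<\lambda<\mu_1}\Big|\frac{\Psi(t)}{\log t}-\kappa c_\mu H_\lambda(t)\Big|=0 .$$

*(ii) Late stage: on every stable instance if $\kappa=2$, and on every stable tie-free instance if $\kappa=1$,*
$$\limsup_{t\to\infty}t\Psi(t)=\frac{\kappa\lambda c_\mu}{\varepsilon}.$$

*(iii) Uniform decay: for any $\lambda_0\in(\mu_2,\mu_1)$, we have $\Psi(t)=O\big(\ell_t^7/(\varepsilon^2t)\big)$ uniformly over $\lambda\in[\lambda_0,\mu_1)$.*

**When does the late stage begin?** By (1) and Theorem 2(i), every consistent policy still has queue regret of order at least $\log(1/\varepsilon)$ at time $s/\varepsilon^2$, for each fixed $s>0$. Algorithm 1 matches this bound with the same constant for every $s$. By Theorem 3(iii), its queue regret tends to zero once $t\ge\varepsilon^{-2}\log^8(1/\varepsilon)$.

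**What does the test gain?** A long commitment to a bad server creates a backlog of order $t$. A blind policy must therefore keep its probability below roughly $t^{-2}$, which takes twice the Lai–Robbins amount of exploration. With the test, the commitment ends after polylogarithmically many slots, so a probability slightly below $t^{-1}$ suffices.

**Why are ties excluded when $\kappa=1$?** By the last statement of Theorem 2, a policy that decays at rate $1/t$ on all stable instances, including ties, has early-stage constant at least $\frac32c_\mu$. The exclusion therefore cannot be removed by any policy with constant $c_\mu$.

## 6 A Worked Example

Let $\mu=(0.6,0.5)$ and $\lambda=0.55$. Then $\varepsilon=0.05$, $c_\mu\approx4.90$ and $\rho\approx1.32$. The following values come from the theorems, not from simulation.

| Policy | Queue regret for large $t$ |
|---|---|
| Thompson sampling, KL-UCB | at least $t^{-0.33}$ |
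| Krishnasamy et al. (2016) | $O(\log^3t/t)$ |
| Algorithm 1, $\kappa=2$ | $\limsup t\Psi(t)\approx107.8$ |
| Algorithm 1, $\kappa=1$ | $\limsup t\Psi(t)\approx53.9$ |

Over $T$ slots, the total excess waiting time is thus of order at least $T^{0.67}$ for Thompson sampling. For Algorithm 1 with the test it is about $53.9\log T$.

## 7 Conclusions and Future Directions

Pairing a regret-optimal sampler with an anytime-valid good arm test gives the optimal queue regret in the early stage, through the transition, and in the late stage. Without information about arrivals, decay at rate $1/t$ costs exactly a factor of two. Our results are asymptotic for fixed $K$ and $\mu$, and we have not optimized the lower-order terms. Open directions include bounds that are uniform in $K$, systems with several queues, and whether a fast policy can attain the early-stage constant $\frac32c_\mu$.

## References

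- Cho, B., Meier, D., Gan, K., and Kallus, N. (2025). Reward maximization for pure exploration: Minimax optimal good arm identification for nonparametric multi-armed bandits. *AISTATS*. arXiv:2410.15564.
- Fan, L. and Glynn, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.
- Freund, D., Lykouris, T., and Weng, W. (2023). Quantifying the cost of learning in queueing systems. *NeurIPS*.
- Garivier, A. and Cappé, O. (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.
- Huang, Y.-H., Gerogiannis, A., Bose, S., and Veeravalli, V. V. (2026). Learning where to look: UCB-driven controlled sensing for quickest change detection. arXiv:2603.28563.
- Kano, H., Honda, J., Sakamaki, K., Matsuura, K., Nakamura, A., and Sugiyama, M. (2019). Good arm identification via bandit feedback. *Machine Learning*, 108.
- Kaufmann, E. and Kalyanakrishnan, S. (2013). Information complexity in bandit subset selection. *COLT*.
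- Kaufmann, E., Korda, N., and Munos, R. (2012). Thompson sampling: An asymptotically optimal finite-time analysis. *ALT*.
- Krishnasamy, S., Sen, R., Johari, R., and Shakkottai, S. (2016). Regret of queueing bandits. *NeurIPS*.
- Krishnasamy, S., Sen, R., Johari, R., and Shakkottai, S. (2021). Learning unknown service rates in queues: A multiarmed bandit approach. *Operations Research*, 69(1).
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1).
- Panda, S. and Agrawal, S. (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
- Sandoval, R. J., Waudby-Smith, I., and Jordan, M. I. (2026). Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925.
- Stahlbuhk, T., Shrader, B., and Modiano, E. (2021). Learning algorithms for minimizing queue length regret. *IEEE Transactions on Information Theory*, 67(3).
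- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1).

# Appendix

## A Notation

We couple the two queues. Let $U_t$ be i.i.d. uniform on $[0,1]$, and set $X_t=\mathbf 1\{U_t\le\mu_{A_t}\}$ and $X_t^*=\mathbf 1\{U_t\le\mu_1\}$. Both queues have the same arrivals and the same initial state. This leaves $\Psi$ unchanged.

| Symbol | Meaning |
|---|---|
| $D_t$ | $Q_t-Q_t^*$ |
| $L_t$ | $X_t^*-X_t\in\{0,1\}$, a lost service |
| $I_t$ | indicator that the oracle idles in slot $t$ |
| $L(u,t]$, $I(u,t]$ | sums of $L_s$, $I_s$ over $u<s\le t$ |
| $R(t)$ | ordinary regret, $\mathbb EL(0,t]=\sum_k\Delta_k\mathbb EN_k(t)$ |
| $\hat\mu_{k,n}$ | mean of the first $n$ outcomes of server $k$ |
| $\ell$ | shorthand for $\ell_t$ |
| $O(\ell^{-\infty})$ | $O(\ell^{-j})$ for every $j$ |

An event indexed by $t$ is *overwhelming* if its complement has probability $O(t^{-j})$ for every $j$. Constants may depend on $\mu$ and $K$, and inequalities are asserted for large $t$.

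Since $A_t$ is chosen before $(B_t,U_t)$ is drawn, the pairs $(B,U)$ at successive uses of one server are i.i.d. If the server is used finitely often, we extend this sequence with independent copies.

## B Proofs

### B.1 Preliminary Lemmas

The excess backlog is itself a queue. It is fed by lost services and drained by the oracle's idle slots.

**Lemma 1 (Excess Backlog).** *We have $D_t=(D_{t-1}+L_t-I_t)^+$. Consequently,*
$$0\le D_t=\max_{0\le u\le t}\{L(u,t]-I(u,t]\}\le t .\tag{2}$$

*Proof.* Since $Q_t^*=Q^*_{t-1}+B_t-X_t^*+I_t$, we have $Q_t=(Q_t^*+D_{t-1}+L_t-I_t)^+$. Assume inductively that $D_{t-1}\ge0$. If $I_t=0$, the positive part is inactive. If $I_t=1$, then $Q_t^*=0$. Both cases give the recursion, and iterating it from $D_0=0$ gives (2). ∎

**Lemma 2 (Idle Slots).** *For all $u$ and $n$,*
$$\mathbb P\big(I(u,u+n]<\varepsilon n/2\big)\le2e^{-\varepsilon^2n/32}.\tag{3}$$
*Suppose also that $t\to\infty$, $\varepsilon^2t\to s\in[0,\infty]$, $n/t\to1$ and $0\le y\le\ell^2$. Then $\mathbb P(I(u,u+n]\le y)\to h(s)$.*

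*Proof.* By stationarity, take $u=0$. Let $M_n=\max_{0\le j\le n}\sum_{i\le j}(X_i^*-B_i)$. Then $I(0,n]=(M_n-Q_0)^+$. Hoeffding's inequality gives $\mathbb P(M_n<3\varepsilon n/4)\le e^{-\varepsilon^2n/32}$. Since $1-q=\varepsilon/(\mu_1(1-\lambda))\ge\varepsilon$, we also have $\mathbb P(Q_0>\varepsilon n/4)\le e^{-\varepsilon^2n/4}$. This proves (3).

If $s=\infty$, then $\varepsilon n/2>\ell^2$ eventually, and (3) gives the second claim. Suppose that $s<\infty$. We may take $y$ to be an integer, so that
$$\mathbb P(I(0,n]\le y)=\mathbb E\,q^{(M_n-y)^+}.$$
Here $\log q\sim-2\varepsilon/v$ and $\varepsilon y\to0$. The increments $X_i^*-B_i$ are bounded, with mean $\varepsilon$ and variance tending to $v$. By Donsker's theorem, $\varepsilon M_n/v$ converges in law to $\sup_{u\le s/v}(W_u+u)$. The claim follows. ∎

The next lemma is the argument of Lai and Robbins with a general exponent. Policies do not see $Q_0$, so the law of the observations is defined on unstable instances too.

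**Lemma 3 (Change of Measure).** *Let $\mathbb P$ and $\mathbb P'$ correspond to $(\lambda,\mu)$ and $(\lambda,\mu')$, which differ only in coordinate $k$. Let $\mathcal O_t$ be events determined by the actions and observations up to time $t$. Suppose that, along a sequence of times,*
$$\mathbb P(\mathcal O_t)\to1\qquad\text{and}\qquad\mathbb P'(\mathcal O_t,\ N_k(t)\le\ell^2)\le t^{-\kappa+o(1)} .$$
*Then $\mathbb P\big(N_k(t)\le\kappa'\ell/d(\mu_k,\mu_k')\big)\to0$ along that sequence, for every $\kappa'\in(0,\kappa)$.*

*Proof.* Let $n=\kappa'\ell/d(\mu_k,\mu_k')$ and fix $\kappa''\in(\kappa',\kappa)$. Let $Z_i$ be the log-likelihood ratio of $\mu_k$ against $\mu_k'$ for the first $i$ outcomes of server $k$. The strong law gives $\mathbb P(\max_{i\le n}Z_i>\kappa''\ell)\to0$. Moreover,
$$\mathbb P\big(\mathcal O_t,\ N_k(t)\le n,\ Z_{N_k(t)}\le\kappa''\ell\big)\le e^{\kappa''\ell}\,\mathbb P'\big(\mathcal O_t,\ N_k(t)\le\ell^2\big)\to0 .\qquad∎$$

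We will apply Lemma 3 to the observable queue
$$Q^0_t=\max_{0\le u\le t}\sum_{u<s\le t}(B_s-X_s)\le Q_t .$$
If the primed instance is stable, Markov's inequality for $D_t$ gives
$$\mathbb P'(Q_t^0\ge y)\le\frac{2\Psi'(t)}{y}+(q')^{y/2}.\tag{4}$$

### B.2 Proof of Theorem 1

Suppose that $\Psi(t)\le t^{-\gamma}$ along a sequence of times, for some $\gamma>\rho-1$. Let $\mathbb P'$ be the given instance. Let $\mathbb P$ be the instance in which $\mu_1$ is replaced by some $z\in(0,\mu_2)$.

Under $\mathbb P$, every server has rate at most $\mu_2<\lambda$. The event $\mathcal O_t=\{Q^0_t\ge(\lambda-\mu_2)t/2\}$ therefore has probability tending to one. By (4), $\mathbb P'(\mathcal O_t)=O(t^{-1-\gamma})$ along the sequence.

Lemma 3 now gives $\limsup_t\mathbb EN_1(t)/\log t\ge(1+\gamma)/d(z,\mu_1)$ under $\mathbb P$. Regret-optimality bounds the same quantity above by $1/d(z,\mu_2)$. Letting $z\downarrow0$ yields $1+\gamma\le\rho$, a contradiction. ∎

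### B.3 Proof of Proposition 1

If $\mu_k\ge\lambda$, then $E_k$ is a nonnegative supermartingale started at 1. Ville's inequality gives the first claim.

Now suppose that $\mu_k\le\lambda-g$. By Hoeffding's inequality and a union bound, the following is overwhelming: for every $n\ge\ell^2$, the average of $B-X$ over the first $n$ uses of $k$ is at least $3g/4$.

For $\theta\in[g/4,g/2]$ and $|x|\le1$, we have $\log(1+\theta x)\ge\theta x-\theta^2$. After $n\ge\ell^2$ uses, the $e$-process is therefore at least $(g/4)e^{ng^2/16}\ge\exp(\ell^{3/2})$. ∎

### B.4 Proof of Theorem 2

**Proof Sketch.** We first bound the number of lost services from below. In the early stage, all of them are still in the queue. In the late stage, a drift identity shows that each unit of regret costs at least $\lambda/\varepsilon$ units of waiting time.

**Step 1: Lost services.** Fix $k\ne1$, and obtain $\mu'$ by raising $\mu_k$ to some $\mu_k'\in(\mu_1,1)$. We apply Lemma 3 in three ways.

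- *Consistent policy, any $\lambda\le\mu_1$.* Let $\mathcal O_t$ be the whole space. Consistency on $(\lambda,\mu')$ and Markov's inequality give $\mathbb P'(N_k(t)\le\ell^2)\le t^{-1+o(1)}$. So $\kappa=1$.
- *Blind and fast policy.* Choose $\lambda\in(\mu_1,\mu_k')$ and $\mathcal O_t=\{Q_t^0\ge(\lambda-\mu_1)t/2\}$. The law of large numbers and (4) give $\kappa=2$. The policy is blind, so the conclusion about $N_k(t)$ holds for every $\lambda$.
- *Fast policy, $\lambda=\mu_1$.* Take $\mathcal O_t=\{Q_t^0\ge\sqrt t/\ell\}$. Since $X_s\le X_s^*$, the variable $Q_t^0$ dominates the maximum of a nondegenerate centered random walk of length $t$. Hence $\mathbb P(\mathcal O_t)\to1$, and (4) gives $\kappa=3/2$.

Let $\mu_k'\downarrow\mu_1$. The losses at successive uses of server $k$ are i.i.d. $\mathrm{Bern}(\Delta_k)$. In each of the three cases we therefore have, for every $\eta>0$,
$$\mathbb P\big(L(0,t]<(\kappa c_\mu-\eta)\ell\big)\to0 .\tag{5}$$

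**Step 2: Early stage.** It suffices to prove (i) along sequences $(t,\lambda)$ with $\varepsilon^2t\to s\in[0,\infty]$. If $s=\infty$, then $H_\lambda(t)\to0$ and the claim follows from $\Psi\ge0$.

Suppose that $s<\infty$. The likelihood ratio of $B_1,\dots,B_t$ at rate $\lambda$ against rate $\mu_1$ has second moment
$$\Big(1+\frac{\varepsilon^2}{\mu_1(1-\mu_1)}\Big)^t=O(1).$$
In all three cases, (5) holds at arrival rate $\mu_1$. By the Cauchy–Schwarz inequality, it also holds along our sequence.

If the oracle has not idled by time $t$, then $D_t=L(0,t]$ by (2). Hence
$$\Psi(t)\ge(\kappa c_\mu-\eta)\,\ell\,\big(H_\lambda(t)-o(1)\big).$$
This proves (i), including the case $\kappa=3/2$.

**Step 3: Late stage.** Let $\varphi(x)=x(x+1)/2$. Since $\varphi(-1)=\varphi(0)$, for integers $x\ge0$ and $z\in\{-1,0,1\}$ we have
$$\varphi((x+z)^+)-\varphi(x)=xz+\mathbf 1\{z=1\}.$$
It follows that
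$$\mathbb E[\varphi(Q_t)-\varphi(Q_{t-1})]=-\varepsilon\,\mathbb EQ_{t-1}+\lambda(1-\mu_1)+\mathbb E[\Delta_{A_t}(Q_{t-1}+\lambda)] .$$
Subtract the same identity for the oracle and sum over $t\le n$:
$$\varepsilon\sum_{t<n}\Psi(t)+\mathbb E[\varphi(Q_n)-\varphi(Q_n^*)]=\sum_{t\le n}\mathbb E[\Delta_{A_t}(Q_{t-1}+\lambda)]\ge\lambda R(n).\tag{6}$$

We have $\varphi(Q_n)-\varphi(Q_n^*)\le D_nQ_n$, with $D_n\le n$ and $Q_n\le Q_0+n$. The second term on the left of (6) is thus at most
$$2n\Psi(n)+2n\,\mathbb E[Q_0;\,Q_0>n]=2n\Psi(n)+o(1).$$

Write $G(T)=\sum_{t\le T}\Psi(t)$, and choose $n\in[T/\ell_T,T]$ to minimize $n\Psi(n)$. The sum of $1/t$ over this range tends to infinity, so $n\Psi(n)\le o(1)\,G(T)$. By (5), $R(n)\ge(\kappa c_\mu-o(1))\log T$. Then (6) gives
$$(\varepsilon+o(1))\,G(T)\ge(\kappa\lambda c_\mu-o(1))\log T .$$
This is the second inequality of (ii). The first holds for any sequence $\Psi$. ∎

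### B.5 Lemmas for Theorem 3

The estimates in Lemmas 4 and 5 are uniform over $\lambda\in(0,\mu_1)$. Let $\gamma=\min(\mu_1-\mu_2,\,1-\mu_1)/4$. Call a pair $(u,k)$ a *candidate* if $V_{u,k}\le\ell_u^3/u$. Every ticket comes from a candidate.

Let $\mathcal A_t$ be the event on which all of the following hold.

- (a) There are at most $\ell^5$ candidates with $u\le t$.
- (b) Each server has at least $\ell^2$ candidates with $u\in[t/(4\ell),\,t/(2\ell)]$.
- (c) $|\hat\mu_{k,n}-\mu_k|\le\gamma$ for all $k$ and all $n\ge\ell^2$.
- (d) Server 1 is not labeled bad in any slot $s\ge t/\ell$.

The counts in (a) and (b) are sums of independent indicators with means $O(\ell^4)$ and $\Theta(\ell^3)$. Chernoff bounds, Hoeffding's inequality and Proposition 1 therefore show that $\mathcal A_t$ is overwhelming. It has two consequences.

- **(P1)** A ticket issued at $u\le t-\ell^6$ is redeemed by slot $u+\ell^6$. It falls due within $\ell^3$ slots and then waits behind at most $\ell^5$ other tickets.
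- **(P2)** Server 1 is certified in every slot $s\le t$ in which all servers have at least $\ell^2$ samples. By Pinsker's inequality, each $\mathcal C_k(s)$ then lies within $\gamma+O(\ell^{-1/2})$ of $\mu_k$.

**Lemma 4 (The Incumbent Is Correct).** *For a suitable constant $c_0>0$, let $\mathcal G_t$ be the event that $\mathcal A_t$ holds, server 1 is the incumbent throughout $[t/\ell,t]$, $N_1(t)\ge t/2$, and $N_k(t)\ge c_0\ell$ for all $k$. Then $\mathbb P(\mathcal G_t^c)=t^{-\kappa}\,O(\ell^{-\infty})$.*

*Proof.* Let $t'=t/(4\ell)$ and $f=\kappa\ell_{t'}+\sqrt{\ell_{t'}}$. By Chernoff's bound, the probability that $n\,d(\hat\mu_{k,n},\mu_k)>f$ for some $k$ and some $n\le\ell^2$ is at most
$$2K\ell^2e^{-f}=t^{-\kappa}\,O(\ell^{-\infty}).$$
Work on $\mathcal A_t$ and outside this event. For $s\in[t',t]$, the interval $\mathcal C_k(s)$ contains $\mu_k$ if $N_k(s-1)\le\ell^2$. Otherwise it contains $\hat\mu_k(s-1)$, which is within $\gamma$ of $\mu_k$. So each $\mathcal C_k(s)$ meets $[\mu_k-\gamma,\mu_k+\gamma]$, and only server 1 can be certified during $[t',t]$.

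Server 1 is certified in some slot $s\in[t',t/\ell]$. If it were not, every candidate in (b) would become a ticket. By (P1), these tickets would all be redeemed before slot $\lfloor t/\ell\rfloor$, and (P2) would give a contradiction. Hence server 1 is the incumbent from $s$ to $t$. By (a) and (d), $N_1(t)\ge t/2$.

Finally, let $x=\min\mathcal C_1(s)$, so that $x\le\mu_1+\gamma<1$. For $k\ne1$, the point $x$ lies above $\mathcal C_k(s)$. Therefore
$$f<N_k(s-1)\,d(\hat\mu_k(s-1),x)\le N_k(t)\,d(0,\mu_1+\gamma),$$
which gives $N_k(t)\ge c_0\ell$. ∎

**Lemma 5 (Exploration Rate).** *With probability $1-O(\ell^{-\infty})$, for all $k\ne1$,*
$$N_k(t)\ge\frac{\kappa\ell}{d_k}\qquad\text{and}\qquad r_k(t)\le\frac{\kappa(1+2\ell^{-1/10})}{t\,d_k}.\tag{7}$$
*Consequently, Algorithm 1 is consistent, and*
$$\mathbb E\,\big|L(0,t]-\kappa c_\mu\ell\big|=o(\ell).\tag{8}$$

*Proof.* Let $\eta=\ell^{-1/10}$ and $t_1=\lceil e^{\sqrt\ell}\rceil$. Intersect $\mathcal G_t$ with the events $\mathcal G_s$ for $s=2^it_1\le t$, $i\ge0$. This intersection fails with probability $O(1/t_1)=O(\ell^{-\infty})$. On it, throughout $(t_1,t]$, server 1 is the incumbent and every server has at least $c_0\sqrt\ell$ samples.

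By Hoeffding's inequality, outside another event of probability $O(\ell^{-\infty})$, we have $|\hat\mu_{k,n}-\mu_k|\le\eta^2$ for all $k$ and all $n\ge c_0\sqrt\ell$. The divergence in line 1 of the algorithm is then $d_k(1+O(\eta^2))$ throughout $(t_1,t]$. Whether or not a server is certified, it follows that
$$r_k(s)\ge\frac{\kappa(1+\eta/2)}{s\,d_k}\qquad(k\ne1,\ t_1<s\le t).$$

Count the slots $s\in(t_1,t/2]$ in which $V_{s,k}$ is below this deterministic bound. The count is a sum of independent indicators with mean $\kappa(1+\eta/2)(\ell-O(\sqrt\ell))/d_k$. It is at least $\kappa(1+\eta/4)\ell/d_k$, except with probability $e^{-\Omega(\eta^2\ell)}$. By (P1), all these tickets are redeemed before slot $t$. This proves the first part of (7).

Since $N_1(t-1)\ge t/2-1$, the interval $\mathcal C_1(t)$ lies above $\mu_1-2\eta^2$. For $k\ne1$,
$$N_k(t-1)\,d\big(\hat\mu_k(t-1),\mu_1-2\eta^2\big)\ge\kappa\ell\,(1+\eta/4)(1-O(\eta^2))>\kappa\ell+\sqrt\ell .$$
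So $\mathcal C_k(t)$ lies below $\mu_1-2\eta^2$, and server 1 is certified in slot $t$. The second part of (7) now follows from line 1.

Because $r_k(t)\le\ell^3/t$ always, (7) gives
$$\mathbb E\,r_k(t)\le\frac{\kappa+o(1)}{t\,d_k}\qquad(k\ne1).\tag{9}$$
On $\mathcal G_s$, slot $s$ uses server 1 unless a ticket is redeemed. Hence
$$\mathbb EN_k(t)\le\sum_{s\le t}\big(\mathbb E\,r_k(s)+\mathbb P(\mathcal G_s^c)\big)\le(\kappa+o(1))\,\ell/d_k .$$
This proves consistency and gives $\mathbb EL(0,t]\le(\kappa c_\mu+o(1))\ell$. The first part of (7) and the law of large numbers give $\mathbb E(\kappa c_\mu\ell-L(0,t])^+=o(\ell)$. Together these two bounds prove (8). ∎

The next lemma is where the power of the test is used.

**Lemma 6 (Bad Servers Are Rarely Used).** *Under the assumptions of Theorem 3(ii), with probability $1-o(t^{-2})$, at most $2\ell^5$ slots in $[t/\ell,t]$ use a server with $\mu_k\le\lambda$. For any $\lambda_0\in(\mu_2,\mu_1)$, the estimate is uniform over $\lambda\in[\lambda_0,\mu_1)$.*

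*Proof.* If $\kappa=2$, use $\mathcal G_t$. On this event, only ticket slots in $[t/\ell,t]$ can use a server other than 1.

If $\kappa=1$, intersect $\mathcal A_t$ with the events in the second part of Proposition 1, for all $k$ with $\mu_k<\lambda$. The intersection is overwhelming. Consider the slots in $[t/\ell,t]$.

- At most $\ell^5$ of them execute line 3.
- In a slot that executes line 4, the incumbent is not server 1, by (d). By (P2), the server used then has fewer than $\ell^2$ samples.
- A server used in line 5 is not labeled bad. If its rate is below $\lambda$, it therefore has fewer than $\ell^2$ samples.

At most $K\lceil\ell^2\rceil$ slots use a server with fewer than $\ell^2$ samples, which proves the bound. For $\lambda\ge\lambda_0$, Proposition 1 applies with the fixed margin $g=\lambda_0-\mu_2$, which gives uniformity. ∎

### B.6 Proof of Theorem 3(i)

On the event that the oracle has not idled, $D_t=L(0,t]$. With (8), this gives $\Psi(t)\ge\kappa c_\mu\ell\,H_\lambda(t)-o(\ell)$.

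For the upper bound, let $t'=\lfloor t/\ell\rfloor$. Splitting the maximum in (2) at $t'$ gives
$$D_t\le\big(L(0,t]-I(t',t]\big)^++L(t',t].$$
Since $\ell_{t'}\sim\ell$, applying (8) at $t$ and $t'$ shows that $\mathbb EL(t',t]=o(\ell)$. Applying (8) to the first term then yields
$$\Psi(t)\le\kappa c_\mu\ell\ \mathbb P\big(I(t',t]\le\ell^2\big)+o(\ell).$$
All error terms are uniform in $\lambda$. Along any sequence with $\varepsilon^2t\to s\in[0,\infty]$, Lemma 2 shows that the last probability and $H_\lambda(t)$ both tend to $h(s)$. Their difference therefore tends to zero uniformly in $\lambda$. ∎

### B.7 Proof of Theorem 3(ii)

**Proof Sketch.** We show that the queue is polylogarithmic outside an event of probability $o(t^{-2})$. We then reduce $D_t$ to the effect of one recent ticket and compute that effect. The arrival rate is fixed throughout.

**Step 1: The queue is short.** Let $g=\min\{\mu_k-\lambda:\mu_k>\lambda\}$. By the Azuma–Hoeffding inequality and a union bound, it is overwhelming that
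$$\sum_{u<i\le s}\big[(B_i-X_i)-(\lambda-\mu_{A_i})\big]\le\frac{g(s-u)}2+\ell^2\qquad\text{for all }0\le u<s\le t .$$
Let $u_0=\lceil t/\ell\rceil$. Combining this with Lemma 6, with probability $1-o(t^{-2})$ we have
$$\sum_{u<i\le s}(B_i-X_i)\le-\frac{g(s-u)}2+5\ell^5\qquad\text{for all }u_0\le u<s\le t .$$
The event $Q_{u_0}\le Q_0+u_0\le2u_0$ is also overwhelming. For $s\ge t/2$ we have $g(s-u_0)/2\ge2u_0$. Iterating the queue recursion from $u_0$ therefore gives
$$\mathbb P\Big(\max_{t/2\le s\le t}Q_s>\ell^6\Big)=o(t^{-2}).\tag{10}$$

Since $D_t\le t$, any event of probability $o(t^{-2})$ contributes $o(1/t)$ to $\Psi(t)$. By (10) and $D_t\le Q_t$, so does any event of probability $t^{-1}O(\ell^{-\infty})$. We call events of either kind *negligible*.

**Step 2: Only one ticket matters.** Set
$$w=\lceil\ell^7\rceil,\qquad m=m_t,\qquad \bar r_k=\frac{\kappa(1+3\ell^{-1/10})}{t\,d_k}.$$
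Let $J(u)$ be the first $j\ge1$ such that $X^*_i=1$ for all $i\in[u+(j-1)m,\,u+jm)$. Let $\sigma(u)=u+mJ(u)$. The following events are negligible.

1. The event in (10), and $\mathcal G_t^c$.
2. The event $I(t-w,t]<\ell^6+1$, by (3).
3. Two or more tickets are issued in $(t-3w,t]$. This requires two candidates, so its probability is $O((w\ell^3/t)^2)$.
4. A ticket is issued in $(t-3w,t]$ and $m_u$ is not constant on that interval. The second condition depends only on $V_0$ and has probability $O(w/t)$. Candidates are independent of $V_0$, so the joint probability is $O(w^2\ell^3/t^2)$.
5. A ticket for some $k\ne1$ is issued at some $u\in(t-2w,t]$ with $V_{u,k}>\bar r_k$. By (7), the probability is at most $\sum_{u,k}\mathbb E[r_k(u);\,r_k(u)>\bar r_k]=t^{-1}O(\ell^{-\infty})$.
6. Some $u\in(t-2w,t]$ has $J(u)>\ell_u^2$. Since $\mu_1^m\ge\ell^{-1/2}$, the probability is at most $2w\,e^{-\Omega(\ell^{3/2})}$.

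Work outside these events. A service can be lost in $(t-w,t]$ only when a ticket is redeemed. By (P1), that ticket was issued at some $u\in(t-2w,t]$, and no other ticket is pending during $[u,t]$. Server 1 is thus used while the ticket waits, and the ticket is redeemed exactly in slot $\sigma(u)$.

In particular, $L(t-w,t]\le1$. Also $D_{t-w}\le\ell^6$ and $I(t-w,t]\ge\ell^6+1$. Iterating Lemma 1 from $t-w$ shows that $D_t\le1$. Equality requires that the ticket loses a service and that the oracle does not idle in $[\sigma(u),t]$. Define
$$\Gamma_k(u,t)=\big\{\sigma(u)\le t,\ \ \mu_k<U_{\sigma(u)}\le\mu_1,\ \ I_{\sigma(u)}=\dots=I_t=0\big\}.$$
Outside the negligible events, we have shown that
$$D_t\le\sum_{k\ne1}\sum_{u\le t}\mathbf 1\{V_{u,k}\le\bar r_k\}\,\mathbf 1_{\Gamma_k(u,t)} .$$
The event $\Gamma_k(u,t)$ depends only on $V_0$, $Q_0$ and the sequence $(B_i,U_i)$. It is therefore independent of $V_{u,k}$, and
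$$\Psi(t)\le\sum_{k\ne1}\bar r_k\sum_{u\le t}\mathbb P(\Gamma_k(u,t))+o(1/t).\tag{11}$$

**Step 3: The cost of one ticket.** Condition on $m$ and hold it fixed in the definition of $\Gamma_k$. Write $\sigma=\sigma(1)$ and $J=J(1)$. By stationarity of the oracle queue,
$$\sum_{u\le t}\mathbb P(\Gamma_k(u,t))\le\sum_{n\ge1}\mathbb P(\Gamma_k(1,n))=\mathbb E\big[\mathbf 1\{\mu_k<U_\sigma\le\mu_1\}\,Y\big],$$
where $\sigma+Y$ is the first idle slot at or after $\sigma$.

The time $\sigma-1=mJ$ is a stopping time, so $(B_\sigma,U_\sigma)$ is independent of the past. When $U_\sigma\le\mu_1$, the variable $Y$ is the time for a random walk with increments $B-X^*$ to move from $Q^*_{mJ}+B_\sigma-1$ down to $-1$. This walk has drift $-\varepsilon$ and moves down by at most one per step. The conditional mean of $Y$ is therefore $(Q^*_{mJ}+B_\sigma)/\varepsilon$. Hence
$$\sum_{u\le t}\mathbb P(\Gamma_k(u,t))\le\frac{\Delta_k}{\varepsilon}\big(\lambda+\mathbb EQ^*_{mJ}\big).\tag{12}$$

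**Step 4: A success run empties the queue.** Let $p=\mu_1^m$ and $g_m(x)=\mathbb E\big(x-\mathrm{Bin}(m,1-\lambda)\big)^+$. Each block consists entirely of successes with probability $p$, independently of the past. During such a block, the queue falls by one in every slot without an arrival, until it reaches zero. By the Cauchy–Schwarz inequality and stationarity,
$$\mathbb EQ^*_{mJ}=\sum_{j\ge1}p\,\mathbb E\big[g_m(Q^*_{m(j-1)});\,J\ge j\big]\le\|g_m(Q_0)\|_2\sum_{j\ge1}p\,(1-p)^{(j-1)/2}\le2\|g_m(Q_0)\|_2 .$$
The right side tends to zero as $m\to\infty$, by dominated convergence.

Since $m\ge\sqrt{\log\ell}\to\infty$, (11) and (12) give
$$\limsup_{t\to\infty}t\Psi(t)\le\sum_{k\ne1}\frac{\kappa}{d_k}\cdot\frac{\lambda\Delta_k}{\varepsilon}=\frac{\kappa\lambda c_\mu}{\varepsilon}.$$
For $\kappa=2$, this shows that the blind algorithm is fast. For $\kappa=1$, the algorithm is consistent by Lemma 5. In both cases, Theorem 2(ii) gives the reverse inequality. ∎

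### B.8 Proof of Theorem 3(iii)

All estimates below are uniform over $\lambda\in[\lambda_0,\mu_1)$. Let $w=\lceil32\ell^6/\varepsilon^2\rceil$. If $w>t/2$, then $\Psi(t)\le R(t)=O(\ell)=O(\ell w/t)$, as required. Assume from now on that $w\le t/2$.

Every server other than 1 has rate below $\lambda$. Lemma 6 therefore gives
$$\mathbb P\big(L(\lfloor s/2\rfloor,s]>2\ell_s^5\big)=O(s^{-2}).\tag{13}$$
For $x\ge8\ell^6$, apply (13) to each $s=\lfloor t/2^i\rfloor$ that exceeds $x/2$. There are at most $2\ell$ such values. If none of these events occurs, then $L(0,t]\le x/2+4\ell^6\le x$. Thus $\mathbb P(L(0,t]>x)=O(x^{-2})$, and
$$\mathbb E\big(L(0,t]-y\big)^+=O(1/y)\qquad(y\ge8\ell^6).\tag{14}$$

By (3) and (13), outside an event of probability $O(t^{-2})$,
$$I(\lfloor t/2\rfloor,t]\ge\varepsilon t/4\qquad\text{and}\qquad I(t-w,t]\ge\varepsilon w/2\ge L(\lfloor t/2\rfloor,t].$$
Splitting the maximum in (2) at $\lfloor t/2\rfloor$ and $t-w$ then gives
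$$D_t\le\big(L(0,t]-\varepsilon t/4\big)^++L(t-w,t].$$

Since $\varepsilon t/4\ge8\ell^6$, the first term has mean $O(1/(\varepsilon t))$ by (14). On $\mathcal G_t$, property (P1) bounds the second term by the number of tickets for servers $k\ne1$ issued in $(t-w-\ell^6,t]$. Off $\mathcal G_t$, the second term is at most $w$. By (9) and Lemma 4, its mean is $O(w/t)$. The exceptional event contributes $O(1/t)$, because $D_t\le t$. Hence $\Psi(t)=O(w/t)=O(\ell^6/(\varepsilon^2t))$. ∎
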